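# The number of compromises between coverage, uniformity and the ε-indicator in biobjective representation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subset of $k$ out of $n$ non-dominated points in the plane can be judged by its coverage, its uniformity and its ε-indicator. This article asks how many non-dominated compromises between the three measures there can be. The known upper bound is $O(n^4)$, and the known algorithms take $O(n^6)$ time or more in the worst case. We show that the maximum number is $\Theta(n^2)$ for $k=2,3$ and $\Theta(n^3)$ for $4\le k\le 7$, and we give algorithms that match these bounds up to a logarithmic factor. For every fixed $k\ge 8$, the maximum number lies between $\Omega(n^3)$ and $O(n^{7/2})$, and all non-dominated vectors can be computed in $O(n^{15/4}\log n)$ time. The quartic bound is therefore not attained for any fixed $k$.

*Keywords:* multiobjective discrete optimization, representation, bottleneck objectives, number of non-dominated vectors, threshold algorithm

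## 1. Introduction

The non-dominated set of a biobjective problem is often too large to be inspected, so a decision maker is shown only $k$ of its $n$ points. Common measures of the quality of such a representation are coverage and uniformity [2] and the ε-indicator [3]. Since they conflict, Vaz, Paquete, Fonseca, Klamroth and Stiglmayr [1] treat the choice of a representation as a problem with these three objectives. That problem has its own non-dominated set. We ask how large this set can be, and how its size depends on $k$.

Each measure takes $O(n^2)$ values, which gives the bound $O(n^4)$ used in [1]. The two algorithms of [1] take $O(n^6)$ and $O(kn^6\log n)$ time. Their experiments on random instances suggest about $n^2$ vectors per subproblem, and the authors point to sharper estimates, at least on average, as a possibility. We show that the worst case lies strictly between these two orders for every fixed $k\geq 4$. Table 1 summarizes the results.

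| Cardinality | Maximum number of non-dominated vectors | Time to compute them |
|---|---|---|
| $k=2,3$ | $\Theta(n^2)$ | $O(n^2\log n)$ |
| $4\le k\le 7$ | $\Theta(n^3)$ | $O(n^3\log n)$ |
| fixed $k\ge 8$ | $\Omega(n^3)$ and $O(n^{7/2})$ | $O(n^{15/4}\log n)$ |
| any $k$, from [1] | $O(n^4)$ | $O(n^6)$ |

Table 1: Bounds for the problem with all three measures. They hold for every $\ell_\lambda$-norm, $1\le\lambda\le\infty$.

Related work gives fast algorithms for single measures on planar fronts [4, 5, 6], hardness results for fronts in higher dimensions [7], and extensions to other ordering cones [8]. Threshold methods for general problems with several bottleneck objectives are studied in [9]. Bounds in terms of the number of values of each objective are given in [10], and they are of order $n^4$ here. We know of no earlier subquartic bound that is valid for all fixed $k$.

Section 2 states the problem as a path problem. Section 3 contains the lower bounds. Sections 4 and 5 prove the upper bounds for small and for arbitrary $k$, and Section 6 describes the algorithm for fixed $k$. Section 7 discusses what remains open.

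## 2. Definitions and Notation

### 2.1. The representation problem

Let $B=\{b_1,\dots,b_n\}\subset\mathbb R^2_{>0}$ have strictly increasing first components and strictly decreasing second components. Let $2\le k\le n$, and fix an $\ell_\lambda$-norm. With $\epsilon(r,b)=\max\{b^1/r^1,\,b^2/r^2\}$, the measures of a subset $R\subseteq B$ are

$$I_C(R)=\max_{b\in B}\min_{r\in R}\|r-b\|,\qquad I_\epsilon(R)=\max_{b\in B}\min_{r\in R}\epsilon(r,b),\qquad I_U(R)=\min_{\substack{r,r'\in R\\ r\ne r'}}\|r-r'\|.$$

The problem introduced in [1] is

$$\operatorname*{vmin}_{R\subseteq B,\ |R|=k}\ \big(I_C(R),\,I_\epsilon(R),\,-I_U(R)\big).\tag{CEUR}$$

We write $\nu_k(n)$ for the maximum number of its non-dominated vectors over all sets $B$ of size $n$, and $[m]$ for $\{1,\dots,m\}$. Running times assume that distances and ratios are evaluated and compared in constant time.

### 2.2. Path formulation

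The *nodes* are $0,1,\dots,n+1$, and the *arcs* are the $N=\binom{n+2}{2}$ pairs $(p,q)$ with $p<q$. An arc is *terminal* if it has an end in $\{0,n+1\}$, and *inner* otherwise. A representation corresponds to a path from $0$ to $n+1$ with $k$ intermediate nodes. An inner arc has the costs

$$w_C(p,q)=\max_{p\le m\le q}\min\{\|b_p-b_m\|,\|b_q-b_m\|\},\qquad w_U(p,q)=-\|b_p-b_q\|,$$

and $w_\epsilon$ is defined like $w_C$, using $\epsilon(b_p,b_m)$ and $\epsilon(b_q,b_m)$. For terminal arcs let $w_U=-\infty$, $w_C(0,q)=\|b_q-b_1\|$ and $w_C(p,n+1)=\|b_p-b_n\|$, and define $w_\epsilon$ analogously. The arc $(0,n+1)$ has $w_C=w_\epsilon=\infty$.

Distances and ratios grow along the sorted set [1, Section 2.6]. Hence each objective of (CEUR) is the maximum of the corresponding cost over the path. Say that $(p,q)$ *contains* $(p',q')$ if $p\le p'$ and $q'\le q$. Passing to a containing arc does not decrease $w_C$ or $w_\epsilon$, and does not increase $w_U$.

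We replace the costs by ranks $\rho_C,\rho_\epsilon,\rho_U$, each a bijection from the arcs to $[N]$. Ties are broken by increasing $q-p$ for the first two, and by decreasing $q-p$ for the third. Under proper containment, $\rho_C$ and $\rho_\epsilon$ then increase strictly and $\rho_U$ decreases strictly. The terminal arcs have the smallest values of $\rho_U$. The ranks can be computed in $O(n^2\log n)$ time, since each maximum over $m$ is found by binary search.

For a threshold vector $v=(c,e,u)$, an arc is

- *short* if $\rho_C\le c$ and $\rho_\epsilon\le e$;
- *long* if $\rho_U\le u$;
- *admissible* if it is both short and long.

Arcs contained in a short arc are short, and arcs containing a long arc are long. A path is admissible if all its arcs are. The vector $v$ is *feasible* if some representation has an admissible path. Let $Y$ be the set of minimal feasible vectors. Any two components of a vector in $Y$ determine the third.

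The map from ranks back to costs is monotone, so every non-dominated vector of (CEUR) is the image of a vector in $Y$. It therefore suffices to bound and compute $Y$. Dominated images can be removed afterwards in $O(|Y|\log|Y|)$ time [11].

### 2.3. General properties

The first property is the closure under maxima and minima known from constraint satisfaction [12].

**Proposition 2.1.** *If $x$ and $y$ are admissible paths with the same number of arcs, then so are their componentwise maximum and minimum.*

PROOF. The arc $(\max\{x_i,y_i\},\max\{x_{i+1},y_{i+1}\})$ is contained in whichever of $(x_i,x_{i+1})$ and $(y_i,y_{i+1})$ has the larger head. It contains whichever has the larger tail. So it is short and long. The minimum is symmetric. □

The second property is the linear bound of Dächert and Klamroth [13] for three objectives. Intersections of this kind are also studied in [14]. We include a proof because its sweep is used again in Section 6. An *up-set generated by* some vectors consists of all vectors in $[N]^3$ that are componentwise at least one of them. Down-sets are defined symmetrically.

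**Proposition 2.2.** *The complement of an up-set with $m$ generators is a down-set with at most $2m+1$ generators. The intersection of two up-sets with $m$ generators in total has at most $4m+5$ generators. Both lists can be computed in $O(m\log m)$ time.*

PROOF. Process the generators in increasing order of their third component. Maintain in a search tree the *corners*, that is, the maximal points of $[N]^2$ that are not above the projection of a processed generator. Initially $(N,N)$ is the only corner. Each generator deletes some consecutive corners and creates at most two.

If a corner is deleted by a generator with third component $z$, give it the third component $z-1$, and discard it if $z=1$. If it is never deleted, give it $N$. The resulting vectors generate the complement.

For the intersection, take the union of the two complements. It has at most $2m+2$ generators. Then apply the first statement with the order reversed. □

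## 3. Lower Bounds

The construction uses three parameters $t,i,l$. Each of them is the subject of a conflict between a different pair of measures.

**Theorem 3.1.** *Let $m=\lfloor (n-k)/10\rfloor\ge1$. Then $\nu_k(n)\ge m^2$ for $k=2,3$, and $\nu_k(n)\ge m^3$ for $k\ge4$.*

PROOF. Let $k=4$ first. We place all points on the line $b^1+b^2=50$ and name them by their first components. In every norm, distances on this line are proportional to differences of first components, and we measure them in this unit. For $r\le z\le r'$ we have $\epsilon(r,z)=z/r$ and $\epsilon(r',z)=(50-z)/(50-r')$.

Let $\delta=1/(100m)$ and $\eta=\delta/(4m)$, and let $0<\theta<\eta/m$ be sufficiently small. There are seven clusters, each within $0.03$ of its base point.

| Base point | Points | Range |
|---|---|---|
| 4 | $4+2j\delta$ | $-m<j<m$ |
| 8 | $8+h\delta$ | $-m<h\le 2m$ |
| 12 | $\alpha_i=12+i(2\delta-\eta)$ | $i\in[m]$ |
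| 15 | $\gamma_i=50\alpha_i/(28+\alpha_i)$ | $i\in[m]$ |
| 22 | $22-l\theta$ | $l\in[m]$ |
| 26 | $26+h\delta$ | $h\in[m]$ |
| 30 | $30+2s\delta+\eta$ | $s\in[m]$ |

These are $10m-1$ points. We reach the required total by adding arbitrary points in $(25.98,26)$. Consider

$$R(j,i,l,s)=\{4+2j\delta,\ \alpha_i,\ 22-l\theta,\ 30+2s\delta+\eta\},\qquad t=i-j.$$

*Uniformity.* The first gap has length $8+2t\delta-i\eta$. The second has length about $10$. The third has length $8+2s\delta+\eta+l\theta$.

*Coverage.* The first gap costs at most half its length, which is less than $4+t\delta$. Because of the point $8+(i+j)\delta$, it costs at least $4+t\delta-i\eta$. The third gap costs exactly $4+s\delta+l\theta$, attained at $26+s\delta$. All other arcs cost less than $3.1$.

*ε-indicator.* All arcs except the second gap cost less than $1.2$. In the second gap, the point $\gamma_h$ contributes

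$$\min\{\gamma_h/\alpha_i,\ (50-\gamma_h)/(28+l\theta)\}.$$

For $\theta=0$, the two terms agree at $h=i$, and this is the unique maximizer. For small $\theta>0$ we therefore have

$$I_\epsilon=(50-\gamma_i)/(28+l\theta)>1.2,$$

and this value is strictly decreasing in the lexicographic order of $(i,l)$.

For $(t,i,l)\in[m]^3$, the representation $R=R(i-t,i,l,t)$ thus has

$$I_U(R)=8+2t\delta-i\eta>8,\qquad I_C(R)=4+t\delta+l\theta.$$

Let $R'$ be any representation that is at least as good as $R$ in all three measures. Since $I_U(R')>8$, it has exactly two points in the first four clusters and two in the last three. The latter two are near $22$ and $30$. This excludes the cluster near $15$, so the former two are near $4$ and $12$. Hence $R'=R(j',i',l',s')$. Put $t'=i'-j'$.

Uniformity forces $t'\ge t$ and $s'\ge t$, and coverage forces $t'\le t$ and $s'\le t$. With $t'=s'=t$, uniformity gives $i'\le i$ and coverage gives $l'\le l$. The ε-indicator requires $(i',l')$ to be lexicographically at least $(i,l)$. So $R'=R$, and we have $m^3$ distinct non-dominated vectors.

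For $k=2$, keep only the last three clusters and the added points. Every pair with uniformity above $8$ has the form $\{22-l\theta,\ 30+2s\delta+\eta\}$. Its uniformity and its coverage are both strictly increasing in the lexicographic order of $(s,l)$. This gives $m^2$ non-dominated vectors.

For $k=3$ and for $k>4$, extend the respective construction by one or by $k-4$ distant points $(100h,1/h)$, $h=1,2,\dots$ Every representation with coverage at most $5$ contains them all, and they change none of the values above. □

## 4. Small Representations

For small $k$, we split a path at its middle node, as in Savitch's recursion [15]. By Proposition 2.2, the numbers of vectors for the two halves add up to a constant factor, instead of multiplying.

**Theorem 4.1.** *If $k<2^h$, then $|Y|\le(13n)^h$. For fixed $h\ge2$, the set $Y$ can be computed in $O(n^h\log n)$ time.*

PROOF. Let $S_j(p,q)$ be the up-set of threshold vectors for which some path from $p$ to $q$ with $j$ intermediate nodes is admissible. The set $S_0(p,q)$ has one generator. For $j\ge1$,

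$$S_j(p,q)=\bigcup_{p<m<q}\Big(S_{\lfloor (j-1)/2\rfloor}(p,m)\cap S_{\lfloor j/2\rfloor}(m,q)\Big).$$

If $j<2^h$, both indices on the right are less than $2^{h-1}$. By induction and Proposition 2.2, the set $S_j(p,q)$ has at most $n\,(8(13n)^{h-1}+5)\le(13n)^h$ generators. The time satisfies $T_h\le 2nT_{h-1}+O(n^h\log n)$. Finally, $Y$ consists of the minimal generators of $S_k(0,n+1)$. □

**Corollary 4.2.** *We have $\nu_k(n)=\Theta(n^2)$ for $k=2,3$, and $\nu_k(n)=\Theta(n^3)$ for $4\le k\le7$.*

## 5. Representations of Arbitrary Cardinality

From $k=8$ on, Theorem 4.1 gives nothing better than $O(n^4)$. To go further, we use the fact that uniformity favours long arcs while the other two measures favour short ones.

**Theorem 5.1.** *For all $2\le k\le n$ we have $\nu_k(n)\le\max_B|Y|=O(k^5n^{7/2})$.*

We group the vectors of $Y$ according to the arc that determines their uniformity. If two vectors of a group agree in the ε-indicator, an exchange argument shows that their coverage values are separated by one of a few special values. Since there are few special values, many pairs must be far apart in coverage, and there is not enough room for too many such pairs.

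### 5.1. Trajectories and classes

Let $u$ be the $\rho_U$-rank of an inner arc, so that all terminal arcs are long. Define

$$L_u(p)=\min\{q>p:\rho_U(p,q)\le u\},\qquad H_u(q)=\max\{p<q:\rho_U(p,q)\le u\},$$

with $L_u(n+1)=n+1$ and $H_u(0)=0$. Both maps are non-decreasing in the node. As $u$ grows, $L_u$ does not increase and $H_u$ does not decrease.

The *trajectory* of an inner arc $a=(p,q)$ with $u=\rho_U(a)$ is the sequence $(s_{1-k},\dots,s_k)$ given by

$$s_0=p,\qquad s_{i+1}=L_u(s_i)\ \ (i\ge0),\qquad s_{i-1}=H_u(s_i)\ \ (i\le0).$$

Strict monotonicity of $\rho_U$ gives $s_1=q$ and $s_0=H_u(s_1)$, so the definition is symmetric in the two directions. Trajectories cross at most once, in the following sense.

**Proposition 5.2.** *Let $a,a'$ be inner arcs with trajectories $s,s'$ and ranks $u=\rho_U(a)\le u'=\rho_U(a')$. If $s_i>s'_i$, then $s_j\ge s'_j$ for all $j>i$.*

PROOF. For $i<0$, the inequality $s_{i+1}\le s'_{i+1}$ would imply $s_i=H_u(s_{i+1})\le H_{u'}(s'_{i+1})=s'_i$. So a strict inequality propagates up to position $0$. For $i\ge0$, the inequality $s_i\ge s'_i$ implies $L_u(s_i)\ge L_{u'}(s'_i)$. □

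Let the *scale* $M$ be a power of two, and put $r=\lceil (n+2)/M\rceil$. An *$M$-class* consists of all inner arcs whose trajectories have the same vector $\sigma=(\lfloor s_i/M\rfloor)_i$. For each position $i$, it determines an interval $J_i$ of at most $M$ nodes, namely those $p$ with $\lfloor p/M\rfloor=\sigma_i$.

**Proposition 5.3.**

1. *There are $O(k^2r^2)$ $M$-classes.*
2. *For $M\ge 2$, each $M$-class is a union of $O(k^2)$ $(M/2)$-classes.*
3. *For every $u$, at most $2kr$ $M$-classes contain both an arc with $\rho_U\le u$ and an arc with $\rho_U\ge u$.*

PROOF. We use the Sauer–Shelah lemma [16, 17]: a family of subsets of a $g$-element set that shatters no three elements has at most $1+g+\binom g2$ members. Here a set is shattered if each of its subsets is its intersection with some member of the family.

(1) Represent $\sigma$ by $\{(i,h):0\le h\le\sigma_i\}$, a subset of a ground set of size $2kr$. Two elements with the same position $i$ are not shattered. If three elements in distinct positions were shattered, the patterns $(1,0,1)$ and $(0,1,0)$ would give two vectors whose difference has the signs $+,-,+$ in this order. Proposition 5.2 excludes this, whichever of the two classes supplies the arc of smaller rank.

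(2) The subclasses are distinguished by $2k$ parity bits. The same argument applies to this ground set.

(3) Let $\sigma,\sigma'$ be two such classes. Each has an arc whose rank is at most that of an arc in the other. By Proposition 5.2, the difference $\sigma-\sigma'$ has no $+$ before a $-$, and no $-$ before a $+$. The vectors therefore form a componentwise chain, which has at most $2kr$ members. □

### 5.2. An exchange argument

For each $v=(c,e,u)\in Y$, fix a representation with an admissible path $x=x(v)$. By minimality, $x$ contains the arc $a(v)$ with $\rho_U$-rank $u$. This arc is inner, since $k\ge2$. Number the nodes of the path so that $a(v)=(x_0,x_1)$.

Let $s$ be the trajectory of $a(v)$, and let $(J_i)$ be the intervals of its $M$-class. All arcs of $x$ are long, so $x_i\ge s_i$ for $i\ge1$ and $x_i\le s_i$ for $i\le0$.

For $1\le i\le k$, call a node $p$ *low at $i$ for $u$* if

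$$L_u^{\,j-i}(p)\le\max J_j\qquad\text{for all } i\le j\le k.$$

Three properties follow directly.

- Every node below a low node is low.
- A low node remains low when $u$ increases.
- If $p$ is low at $i<k$, then $L_u(p)$ is low at $i+1$.

The node $x_1=s_1$ is low at $1$. Let $t^+$ be the least $i\ge2$ such that $x_i=n+1$ or $x_i$ is not low at $i$. Then $t^+\le k$. For $1\le i<t^+$ we have $s_i\le x_i\le\max J_i$, and hence $x_i\in J_i$. Define $t^-\le-1$ symmetrically, using $H_u$, $\min J_j$ and the node $0$.

The *type* of $v$ at scale $M$ consists of the $M$-class of $a(v)$ and the pair $(t^-,t^+)$. Each class has at most $k^2$ types. The arcs $(x_i,x_{i+1})$ with $t^-<i<t^+-1$ are the *core* of $v$. They lie in $J_i\times J_{i+1}$.

Fix a power of two $M_0$ with $n^{1/4}\le M_0<2n^{1/4}$. Say that $v$ *has slack* if the arc

$$\big(\max\{x_0-M_0,\,0\},\ \min\{x_1+M_0,\,n+1\}\big)$$

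is short for $v$.

**Proposition 5.4.** *Let $v=(c,e,u)$ and $v'=(c',e,u')$ be vectors of $Y$ with $c'<c$ that have the same type at a scale $M\le M_0$. If $v'$ has slack, then some core arc of $v$ has its $\rho_C$-rank in $(c',c]$. The same holds with the first two measures exchanged.*

PROOF. Since $v'$ does not dominate $v$, we have $u'>u$. Suppose that all core arcs of $v$ have $\rho_C\le c'$. Then they are admissible for $v'$. With $x=x(v)$ and $x'=x(v')$, define

$$z_i=\begin{cases}\max\{x_i,x'_i\}&\text{if }1\le i<t^+,\\ \min\{x_i,x'_i\}&\text{if }t^-<i\le0,\\ x'_i&\text{at all other positions of }x'.\end{cases}$$

We show that $z$ is an admissible path for $v'$. Arcs within either of the first two ranges are admissible by Proposition 2.1, and arcs within the third belong to $x'$. Three arcs remain.

The arc $(z_0,z_1)$ contains $a(v)$, so it is long. Its ends differ from $x'_0$ and $x'_1$ by less than $M$. It is therefore short, because $v'$ has slack.

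Next consider $(z_{t-1},x'_t)$ with $t=t^+$. We have $z_{t-1}\le n$. If $x'_t=n+1$, this is a terminal arc and hence long. Otherwise $x'_t$ is not low at $t$ for $u'$. Both $x_{t-1}$ and $x'_{t-1}$ are low at $t-1$ for $u'$, so $L_{u'}(z_{t-1})$ is low at $t$. It follows that $x'_t>L_{u'}(z_{t-1})$, and we again have a long arc. In both cases it is short, since it is contained in $(x'_{t-1},x'_t)$. The arc at $t^-$ is symmetric.

Thus $z$ is admissible for $v'$ and has as many nodes as $x'$. Its arc $(z_0,z_1)$ contains $a(v')$. The containment is proper, because $\rho_U(z_0,z_1)\le u<u'$. So $a(v')$ is not an arc of $z$, and $(c',e,u'-1)$ is feasible. This contradicts $v'\in Y$. □

### 5.3. Counting the vectors

PROOF OF THEOREM 5.1. We divide $Y$ into three kinds of vectors.

*Vectors without slack.* Fix $c$. Consider the inner arcs with $\rho_C\le c$ whose enlargement by $M_0$, as in the definition of slack, has $\rho_C>c$. The arcs with a given value of $p+q$ are nested, and at most $M_0$ of them have this property. So there are at most $2nM_0$ such arcs in total. The same holds for fixed $e$. Since $a(v)$ and either $c$ or $e$ determine $v$, at most $4nM_0N=O(n^{13/4})$ vectors have no slack.

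Let $Y'$ be the set of vectors with slack. Vectors with equal $e$ form a *row*, and vectors with equal $c$ form a *column*. A *row predecessor* of $v\in Y'$ at scale $M$ is a vector of $Y'$ in the same row, of the same type, with smaller $c$. Column predecessors are defined symmetrically. Call $v$ *first* at scale $M$ if it has no predecessor of either kind. Each row and each column contains at most one first vector of each type.

*Vectors that are first at scale $M_0$.* There are $O(k^4(n/M_0)^2)$ types and $N$ rows. This accounts for $O(k^4n^{7/2})$ vectors.

*The remaining vectors.* Every vector is first at scale $1$, because a $1$-class is a single arc and so determines $u$. Each remaining vector is therefore first at scale $M/2$ but not at scale $M$, for some $2\le M\le M_0$.

Fix $M$. By symmetry, it suffices to count the set $Y_M$ of those vectors that are first at scale $M/2$ and have a row predecessor at scale $M$. For $v\in Y_M$, let $v'=(c',e,u')$ be its row predecessor with the largest $c'$, and call $c-c'$ the *gap* of $v$. We count large and small gaps separately.

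Fix a row and a value $c_0\in[N]$, and consider the vectors $v\in Y_M$ in that row with $c'<c_0\le c$. They have distinct types. Let $u_0$ be the largest third component among the vectors of $Y$ in the row whose first component is at least $c_0$. Each vector under consideration satisfies $u\le u_0<u'$. By Proposition 5.3(3), these vectors belong to at most $2kr$ classes, so there are at most $2k^3r$ of them. Summing over all rows and all $c_0$ shows that the gaps add up to at most $2k^3rN^2$. Hence, for any $g>0$, at most $2k^3rN^2/g$ vectors have a gap larger than $g$.

Now fix an $M$-class and consider its vectors in $Y_M$ with gap at most $g$. By Proposition 5.4, each of them satisfies $c^*\le c<c^*+\lfloor g\rfloor$, where $c^*$ is the $\rho_C$-rank of an arc in one of the sets $J_i\times J_{i+1}$. There are at most $2kM^2$ such arcs, so the vectors occupy at most $2kM^2g$ columns. They are first at scale $M/2$. By Proposition 5.3(2), each column therefore contains $O(k^4)$ of them. Summing over the $O(k^2r^2)$ classes and using $rM=O(n)$ gives $O(k^7n^2g)$ vectors.

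With $g=n\sqrt r/k^2$ we obtain

$$|Y_M|=O\big(k^3rn^4/g+k^7n^2g\big)=O\big(k^5n^{7/2}M^{-1/2}\big).$$

The sum over the powers of two is $O(k^5n^{7/2})$. □

## 6. A Threshold Algorithm for Fixed Cardinality

In this section $k$ is fixed. One feasibility test per vector, at linear cost, would already exceed $O(n^4)$ in our bound. We therefore prepare small subinstances that answer all tests within a cube of threshold vectors. Shrinking an instance along a recursive subdivision is an idea from offline dynamic graph algorithms [18].

### 6.1. Kernels

Round $N$ up to a power of two, and subdivide $[N]^3$ recursively into eight equal cubes. A sorted set $Z$ of nodes containing $0$ and $n+1$ is a *kernel* for a cube if every feasible vector in the cube has a representation with an admissible path inside $Z$.

For given thresholds, the admissible successors of a node in $Z$ form an interval of $Z$, whose two bounds are non-decreasing in the node. One sweep therefore finds, for every node, its least and greatest admissible successor in a prescribed subset of $Z$. Predecessors are symmetric. In particular, $k+1$ sweeps decide feasibility in $O(|Z|)$ time.

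**Proposition 6.1.** *Given a kernel $Z$ for a cube and a subcube $Q$ of side $s$, a kernel of size $O(s)$ for $Q$ can be computed in $O(|Z|+s)$ time.*

PROOF. Let $w$ be the least vector of $Q$. Call an arc *uncertain* if one of its three ranks lies in the corresponding side of $Q$. There are at most $3s$ uncertain arcs. Any other arc that is admissible for some vector of $Q$ is admissible for $w$. Let $T$ consist of $0$, $n+1$, and the ends of uncertain arcs that lie in $Z$.

Consider the paths inside $Z$ that are admissible for $w$. For each $p\in T$ and each $j\le k+1$, keep the following paths with $j$ arcs, if they exist:

- the componentwise least and the componentwise greatest path starting at $p$;
- one path ending at $p$.

Least and greatest paths exist by Proposition 2.1. They are found by repeatedly moving to the least or greatest successor from which the remaining number of steps is possible. After $O(k)$ sweeps, each kept path takes $O(k)$ time to find. Let $Z'$ consist of $T$ and the nodes of the kept paths. Then $|Z'|=O(k^2s)$, and $Z'$ is sorted by one scan of $Z$.

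Suppose that a path with $j$ arcs inside $Z$, admissible for $w$, leads from $p\in T$ to $q\in T$. Let $x^-$ and $x^+$ be the kept paths starting at $p$, and let $y$ be the kept path ending at $q$. Then $x_j^-\le q\le x_j^+$. Hence

$$\max\{x^-,\min\{x^+,y\}\}$$

leads from $p$ to $q$, has $j$ arcs and lies in $Z'$. It is admissible for $w$ by Proposition 2.1.

A path inside $Z$ from $0$ to $n+1$ that is admissible for a vector of $Q$ consists of uncertain arcs and subpaths of this kind. Replacing the subpaths shows that $Z'$ is a kernel for $Q$. □

Call a cube *mixed* if its least vector is infeasible and its greatest vector is feasible. In the grid of cubes of side $s$, each diagonal in direction $(1,1,1)$ contains at most one mixed cube. So there are at most $3(N/s)^2$ of them.

Starting from the whole cube with all nodes as its kernel, we subdivide only mixed cubes. We classify each subcube by two tests in the kernel of its parent, and apply Proposition 6.1 if it is mixed. Reaching side $s$ takes $O(N^2/s)$ time in total. Afterwards, any feasibility test takes $O(s+\log n)$ time: descend until the cube is not mixed or has side $s$, and use its kernel in the latter case.

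### 6.2. The search

**Theorem 6.2.** *For fixed $k$, the set $Y$, and with it the non-dominated set of (CEUR), can be computed in time $O(n^2\sqrt{|Y|}\log n)=O(n^{15/4}\log n)$.*

PROOF. We generate $Y$ in non-decreasing order of the third component. We maintain the corners of Proposition 2.2 for the vectors found so far. The *key* of a corner $(c,e)$ is the least $u$ for which $(c,e,u)$ is feasible, or $\infty$ if there is none. It is computed by binary search when the corner is created.

While some key is finite, take a corner with least key $u$. Keeping $u$ fixed, decrease first $c$ and then $e$ as far as feasibility permits, again by binary search. Output the resulting vector and update the corners.

To see that this is correct, assume that no missing vector of $Y$ has a smaller third component than a vector already found. Then the projection of every missing vector lies below a corner. Conversely, a feasible vector whose projection lies below a corner is weakly dominated by some vector of $Y$, and that vector must be missing. So the least key equals the least third component of a missing vector. The two binary searches then return a missing vector with this component, which preserves the assumption.

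Each output creates at most two corners and needs $O(\log n)$ tests. Before searching for the $i$-th vector, extend the subdivision to a side $s=\Theta(N/\sqrt i)$. By Theorem 5.1 we have $s=\Omega(n^{1/4})$, so each test takes $O(s)$ time. The subdivision costs $O(N\sqrt{|Y|})$ in total, and the tests cost

$$O\Big(\sum_{i\le|Y|+1}\frac{N}{\sqrt i}\,\log n\Big)=O\big(N\sqrt{|Y|}\log n\big).$$

This also covers computing the ranks, maintaining the corners and their keys, and the final filtering. □

## 7. Discussion and Conclusions

The number of compromises between coverage, uniformity and the ε-indicator can be cubic with only four representatives, even when all points lie on a line. Thus the quadratic behaviour observed on random instances in [1] is not a worst-case guarantee. On the other hand, the quartic bound is too large by a factor of order at least $\sqrt n$ for every fixed $k$. For up to seven representatives the order of growth is determined exactly, and the algorithm of Section 4 is optimal up to a logarithmic factor.

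The upper bounds use little geometry. They need only that two arc costs increase and one decreases under containment, and that terminal arcs do not count for the third. They therefore remain valid if, for example, the ε-indicator is replaced by its additive version or by coverage in a second norm.

Two gaps remain. For fixed $k\ge8$ we have not determined the exponent, which lies between $3$ and $7/2$. Moreover, Theorem 5.1 improves on $O(n^4)$ only for $k=o(n^{1/10})$, so it does not settle the case of large representations. The algorithms have not been implemented, and their practical performance against the dynamic programming approach of [1] is still to be examined.

## References

[1] D. Vaz, L. Paquete, C. M. Fonseca, K. Klamroth, M. Stiglmayr, Representation of the non-dominated set in biobjective discrete optimization, Computers and Operations Research 63 (2015) 172–186.

[2] S. Sayin, Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming, Mathematical Programming 87 (2000) 543–560.

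[3] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, V. Grunert da Fonseca, Performance assessment of multiobjective optimizers: an analysis and review, IEEE Transactions on Evolutionary Computation 7 (2003) 117–132.

[4] K. Bringmann, T. Friedrich, P. Klitzke, Two-dimensional subset selection for hypervolume and epsilon-indicator, in: Proceedings of GECCO 2014, pp. 589–596.

[5] S. Cabello, Faster distance-based representative skyline and $k$-center along Pareto front in the plane, arXiv:2012.15381.

[6] N. Dupin, Polynomial algorithms for $p$-dispersion problems in a planar Pareto front, RAIRO Operations Research 57 (2023) 857–880.

[7] N. Boehmer, M. T. Wittmann, Picking a representative set of solutions in multiobjective optimization: axioms, algorithms, and experiments, arXiv:2511.10716.

[8] C. Weuste, M. Stiglmayr, Representing the non-dominated set of multi-objective optimization problems with polyhedral ordering cones, arXiv:2610.13141.

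[9] J. Gorski, K. Klamroth, S. Ruzika, Generalized multiple objective bottleneck problems, Operations Research Letters 40 (2012) 276–281.

[10] C. Bazgan, F. Jamain, D. Vanderpooten, On the number of non-dominated points of a multicriteria optimization problem, Discrete Applied Mathematics 161 (2013) 2841–2850.

[11] H. T. Kung, F. Luccio, F. P. Preparata, On finding the maxima of a set of vectors, Journal of the ACM 22 (1975) 469–476.

[12] P. G. Jeavons, M. C. Cooper, Tractable constraints on ordered domains, Artificial Intelligence 79 (1995) 327–339.

[13] K. Dächert, K. Klamroth, A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, Journal of Global Optimization 61 (2015) 643–676.

[14] C. M. Fonseca, A. P. Guerreiro, M. López-Ibáñez, L. Paquete, On the computation of the empirical attainment function, Lecture Notes in Computer Science 6576, Springer, 2011, pp. 106–120.

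[15] W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4 (1970) 177–192.

[16] N. Sauer, On the density of families of sets, Journal of Combinatorial Theory, Series A 13 (1972) 145–147.

[17] S. Shelah, A combinatorial problem; stability and order for models and theories in infinitary languages, Pacific Journal of Mathematics 41 (1972) 247–261.

[18] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems, Journal of Algorithms 17 (1994) 237–250.
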